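\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\cM{{\cal M}}
\def\hSigma{\widehat{\Sigma}}
\def\hm{\widehat{m}}
\def\Lth{\widehat{\theta}^{\sf L}}
\def\offth{\widehat{\theta}^{\sf off}}
\def\eps{\varepsilon}
\def\tr{{\rm tr}}
\def\Cov{{\rm Cov}}
\def\op{{\rm op}}

\title{The Limits of Offline Debiasing for High-dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

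\begin{abstract}
The debiased LASSO uses the data only through the Gram matrix of the covariates and the response. For independent Gaussian samples this loses nothing. For time series the estimator shows a bias in simulations, which has motivated `online' alternatives.

We determine the minimax rate at which one coefficient of a sparse Gaussian vector autoregression can be estimated by \emph{any} function of this Gram matrix. With $n$ samples, $p$ series, approximate sparsity $s_0=o(\sqrt n/\log p)$, and only eigenvalue bounds on the precision matrix, the rate is
$n^{-1/2}+(s_0^2\log p/n^2)^{1/3}$.
The threshold for offline root-$n$ inference is therefore $s_0\asymp n^{1/4}/\sqrt{\log p}$, whereas a procedure that uses the time order reaches $s_0\approx\sqrt n$ up to logarithms. We also find the rate under $\ell_1$ and $\ell_0$ constraints on the precision matrix. In every case it is attained by the ordinary debiased LASSO after retuning one parameter. In particular, offline debiasing is valid throughout the regime in which online debiasing was originally justified.
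\end{abstract}

\section{Introduction}

Regression methods designed for independent samples are routinely applied to time series. A typical task is to decide whether one series helps to predict another, while controlling for many more. Estimation guarantees usually survive the serial dependence. Inference is more delicate, because today's noise enters tomorrow's covariates.

Deshpande, Javanmard and Mehrabi \cite{DJM19} showed numerically that this feedback distorts the standard, or `offline', debiased LASSO. They proposed online debiasing as a remedy. A simulation of one estimator does not tell us whether the fault lies in its tuning or is shared by every method of its kind. This paper is about the following question:
\begin{center}
\emph{How well can the best offline procedure estimate one coefficient of a time series?}
\end{center}
We observe $z_0,\dots,z_n\in\reals^p$ from the stationary vector autoregression
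\begin{equation}\label{eq:var}
z_{t+1}=Az_t+\zeta_{t+1},\qquad \zeta_t\stackrel{\rm iid}{\sim}\normal(0,\Sigma_\zeta).
\end{equation}
Let $\theta_0^\sT$ be the first row of $A$. With $x_t=z_t$, $y_t=z_{t+1,1}$ and $\eps_t=\zeta_{t+1,1}$ for $0\le t<n$, the first equation of \eqref{eq:var} is the linear model $y=X\theta_0+\eps$. Write $\Sigma=\E\{x_tx_t^\sT\}$, $\Omega=\Sigma^{-1}$, $\hSigma=X^\sT X/n$ and $\sigma^2=\E\{\eps_t^2\}$.

Given the LASSO estimate $\Lth$, the debiased estimate of $\theta_{0,a}$ \cite{ZZ14,JM14,vdGBRD14} is
\begin{equation}\label{eq:off}
\offth_a=\Lth_a+\frac1n\<\hm,X^\sT(y-X\Lth)\>,
\end{equation}
where $\hm$ is computed from $\hSigma$ and satisfies $\|\hSigma\hm-e_a\|_\infty\le\mu$. Its error is
\begin{equation}\label{eq:decomp}
\offth_a-\theta_{0,a}=\<e_a-\hSigma\hm,\Lth-\theta_0\>+\frac1n\<\hm,X^\sT\eps\>.
\end{equation}
For independent samples the last term is conditionally Gaussian. One then takes $\mu$ as small as is feasible, of order
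\[
\lambda\equiv\sqrt{(\log p)/n}.
\]
This gives root-$n$ inference for sparsity $s_0=o(\sqrt n/\log p)$, with no structural assumption on $\Omega$ \cite{JM14}.

For time series, \cite{DJM19} give two results that do involve $\Omega$. Online debiasing is valid if $s_0\|\Omega\|_1\log p=o(\sqrt n)$ (their Theorem 3.8). Offline debiasing is valid if $s_0$ and the row sparsity $s_\Omega$ of $\Omega$ are both $o(\sqrt n/\log p)$ (their Theorem 7.3).

\subsection{Where does the offline bias come from?}

The following heuristic predicts our answer. Suppose that $\hm$ has $k$ active coordinates. Each is fitted with an error of order $n^{-1/2}$, and feedback can correlate this error with the corresponding entry of $X^\sT\eps/n$. The last term of \eqref{eq:decomp} then has a bias of order $k/n$. Mikusheva and S{\o}lvsten \cite{MS23} established such a bias for least squares with many autocorrelated regressors.

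Increasing $\mu$ makes $\hm$ sparser, with $k\lesssim\mu^{-2}$, but it raises the first term of \eqref{eq:decomp} to $\mu s_0\lambda$. Balancing the two gives an error of order $(s_0^2\log p/n^2)^{1/3}$. Our main result is that no function of the Gram matrix improves on this balance.

\begin{enumerate}
\item We expand $\offth_a$ for arbitrary $\mu$ and arbitrary well-conditioned $\Omega$ (Theorem \ref{thm:upper}). With suitable tuning it is asymptotically normal under any one of the conditions
\begin{equation}\label{eq:three}
s_\Omega=o(\sqrt n),\qquad s_0\|\Omega\|_1\sqrt{\log p}=o(\sqrt n),\qquad s_0\sqrt{\log p}=o(n^{1/4}),
\end{equation}
together with $s_0\log p=o(\sqrt n)$. The first condition improves on the offline theorem of \cite{DJM19}. The second is weaker than the condition of their \emph{online} theorem. The third does not involve $\Omega$.

\item We prove a matching lower bound for all offline procedures (Theorem \ref{thm:lower}). Under approximate sparsity the rate and all three boundaries in \eqref{eq:three} are sharp, including the logarithms. Under exact sparsity they are sharp up to logarithms.

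\item We check that the loss is caused by discarding the time order. A simple estimator that uses it remains root-$n$ consistent far beyond these boundaries (Proposition \ref{prop:inter}).
\end{enumerate}

\paragraph{Related work.}
Other analyses of the debiased LASSO for time series assume exact or weak sparsity of the rows of $\Omega$ \cite{ZR19,ASW23}, or construct $\hm$ from sparse estimates of the whole system \cite{KKP21}. The closest work in spirit is \cite{MS23}. It concerns least squares with fewer regressors than samples, and it corrects the bias using the time order. We are not aware of an earlier lower bound for all Gram-based procedures.

Several ingredients are borrowed. Van de Geer \cite{vdG17} used sparse surrogates for a non-sparse column of $\Omega$ with independent samples. Cai and Guo \cite{CG17} hide a coefficient by aligning the nuisance vector with a column of $\Omega$, which yields the $\sqrt n/\log p$ barrier for independent samples. We use the same alignment, but cancel its visible trace by feedback.

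\paragraph{Notation.}
For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column, and $\|\cdot\|_\op$, $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $c,C,C_0,\dots$ depend only on the constant $K$ below. Asymptotic statements hold along every sequence of models in the class considered.

\section{Offline procedures}

\begin{definition}[Offline procedure]
An estimator is \emph{offline} if it is a function of the Gram matrix $G=[X\ y]^\sT[X\ y]$ and of randomness independent of the data.
\end{definition}

This class contains \eqref{eq:off} for every construction of $\hm$ from $\hSigma$. It also contains least squares, the LASSO and its scaled variants, and double selection, when their tuning parameters are deterministic or functions of $G$. It excludes sample splitting and methods that fit the other equations of \eqref{eq:var}. If the rows of $[X\ y]$ are i.i.d.\ centered Gaussian vectors, then $G$ is sufficient and the restriction costs nothing.

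\begin{definition}[Model class]\label{def:class}
Fix $K\ge8$. The class $\cM=\cM(s_0,L,s_\Omega)$ consists of the stationary processes \eqref{eq:var} such that:
\begin{enumerate}
\item $A$ has spectral radius less than one. The eigenvalues of $\Sigma_\zeta$ and the singular values of $I-e^{{\rm i}\omega}A$, $\omega\in\reals$, lie in $[1/K,K]$.
\item $\sum_j\min\{1,|\theta_{0,j}|/\lambda\}\le s_0$.
\item $\|\Omega\|_1\le L$, and each row of $\Omega$ has at most $s_\Omega$ nonzero entries.
\end{enumerate}
The subclass $\cM_0\subset\cM$ has $\|\theta_0\|_0\le s_0$.
\end{definition}

The first condition is the spectral assumption of \cite{BM15,DJM19}. It implies $K^{-1}I\preceq\Sigma\preceq K^3I$. The second is the capped-$\ell_1$ sparsity used in \cite{ZZ14}. The third is void when $L=s_\Omega=\infty$.

\begin{assumption}[Asymptotic regime]\label{ass}
As $n\to\infty$, we have $p\ge n$, $s_0\ge1$ and $s_0\log p=o(\sqrt n)$. The parameters $L\in[3,\infty]$ and $s_\Omega\in[1,\infty]$ may vary freely with $n$.
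\end{assumption}

This assumption is in force throughout. The rate that governs offline procedures is
\begin{equation}\label{eq:rate}
r_n=\frac1{\sqrt n}+\frac{k_*}{n},\qquad k_*=\bar k(s_0\lambda),\qquad
\bar k(R)\equiv\min\big\{s_\Omega,\ (nRL)^{1/2},\ (nR)^{2/3}\big\}.
\end{equation}
The three entries of this minimum correspond to the three conditions in \eqref{eq:three}.

\section{Offline debiasing for high-dimensional time series}\label{sec:upper}

\subsection{Constructing the estimator}

For sufficiently large constants $C_0,C_1$, and $C_1\lambda\le\mu\le1/2$, let
\begin{align}
\Lth&\in\arg\min_\theta\Big\{\frac1{2n}\|y-X\theta\|_2^2+C_0\lambda\|\theta\|_1\Big\},\nonumber\\
\hm&\in\arg\min_m\Big\{\frac12\<m,\hSigma m\>-\<m,e_a\>+\mu\|m\|_1\Big\}.\label{eq:m}
\end{align}
Set $\hm=0$ if there is no minimizer. This is the offline estimator of \cite[Section 7.2]{DJM19}, except that $\mu$ may be much larger than $\lambda$.

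Let $m_\mu$ be the solution of \eqref{eq:m} with $\Sigma$ in place of $\hSigma$. We measure the complexity of $\Omega e_a$ at resolution $\mu$ by
\begin{equation}\label{eq:smu}
s(\mu)\equiv\sum_j\min\{1,\Omega_{ja}^2/\mu^2\}\ \le\ \min\{s_\Omega,\ L/\mu,\ K^2/\mu^2\}.
\end{equation}

\subsection{Distributional characterization}

\begin{theorem}[Bias control]\label{thm:upper}
Over the class $\cM$,
\[
\offth_a-\theta_{0,a}=\frac1n\<m_\mu,X^\sT\eps\>+O_P\Big(\mu s_0\lambda+\frac{s(\mu)}n\Big).
\]
Further, let $V_n=\sigma^2\<\hm,\hSigma\hm\>$. Then $V_n=\sigma^2\<m_\mu,\Sigma m_\mu\>+o_P(1)$, where $c\le\<m_\mu,\Sigma m_\mu\>\le\Omega_{aa}$, and
$\<m_\mu,X^\sT\eps\>/\sqrt{nV_n}\Rightarrow\normal(0,1)$.
\end{theorem}

The proof compares $\hm$ with $m_\mu$ instead of $\Omega e_a$. Up to a negligible part, their difference lives on a \emph{deterministic} set of $O(s(\mu))$ coordinates. This is why $s(\mu)/n$ carries no factor $\log p$.

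\begin{corollary}\label{cor:upper}
Take $\mu=\max\{C_1\lambda,\ k_*/(ns_0\lambda)\}$. Then $\offth_a-\theta_{0,a}=O_P(r_n)$ over $\cM$. If $k_*=o(\sqrt n)$, then
\begin{equation}\label{eq:clt}
\sqrt{n/V_n}\,\big(\offth_a-\theta_{0,a}\big)\Rightarrow\normal(0,1).
\end{equation}
The limit \eqref{eq:clt} also holds with $\mu=C_1\lambda$ if $s_\Omega=o(\sqrt n)$, and with $\mu=C_1L\lambda$ if $s_0L\log p=o(\sqrt n)$.
\end{corollary}

Both results are proved in Appendix \ref{app:upper}. Confidence intervals and $p$-values follow from \eqref{eq:clt} as usual, and $\sigma^2$ may be replaced by $\|y-X\Lth\|_2^2/n$.

\medskip
\noindent{\bf Comparison with online debiasing.}
The last case of the corollary is the hypothesis of \cite[Theorem 3.8]{DJM19}, whose estimator also takes $L$ as an input. Under that hypothesis it suffices to multiply the offline tuning parameter by $L$. The asymptotic variance is then at most the online one, $\sigma^2\Omega_{aa}$.

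\begin{remark}
The proof uses only the martingale structure of $X^\sT\eps$, the eigenvalue bounds on $\Sigma$, and Lemma \ref{lem:conc}. Thus Theorem \ref{thm:upper} and Corollary \ref{cor:upper} hold for autoregressions of any fixed order under the corresponding spectral assumption.
\end{remark}

\section{A lower bound for all offline procedures}\label{sec:lower}

We now take $a=2$, so the target is the effect of one series on another.

\begin{theorem}[Offline minimax rate]\label{thm:lower}
For every positive sequence $\epsilon_n\to0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta\ {\rm offline}}\ \sup_{\cM}\ \P\big\{|\widehat\theta-\theta_{0,2}|\ge\epsilon_nr_n\big\}\ge\frac12 .
\]
The same holds over $\cM_0$ with $r_n$ replaced by $n^{-1/2}+k_*/(n\log^3p)$.
\end{theorem}

With Corollary \ref{cor:upper}, this identifies $r_n$ as the offline minimax rate over $\cM$. For example, let $p$ be polynomial in $n$, let $L=s_\Omega=\infty$, and let $s_0=n^\alpha$ with $1/4<\alpha<1/2$. Up to logarithms, the best offline error is $n^{-2(1-\alpha)/3}$. It approaches $n^{-1/3}$ as $\alpha\uparrow1/2$, although $n^{-1/2}$ is available with independent samples.

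The theorem also confirms that the usual tuning fails. Suppose an offline $\hm$ satisfies $\|\hSigma\hm-e_2\|_\infty=O_P(\lambda)$. The first term of \eqref{eq:decomp} is then $o_P(n^{-1/2})$. If $k_*/\sqrt n\to\infty$, the noise term $\<\hm,X^\sT\eps\>/\sqrt n$ must therefore fail to be tight along some sequence in $\cM$.

\subsection{Constructing the hard instance}\label{sec:hard}

The idea is to build a process with $\theta_{0,2}>0$ whose Gram matrix has almost the same law after the second series changes sign. Fix $\rho=1/2$. Given an integer $k$, a scale $\mu>0$ and a small feedback strength $\kappa>0$, put
\begin{equation}\label{eq:par}
\delta=\frac{\kappa\rho k}{n},\qquad \tau=\rho\delta,\qquad b=-\frac{\kappa\rho}{n\mu^2}.
\end{equation}
Let $w_t\in\reals^k$ consist of independent stationary Gaussian AR(1) series with coefficient $\rho$ and variance one. Independently, let $(f_t,\eta_t)\in\reals^2$ be the stationary Gaussian autoregression with transition matrix $B$ and marginal covariance $\Gamma$, where
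\[
B=\begin{pmatrix}0&\tau\\ \kappa&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}.
\]
Its innovation covariance $\Gamma-B\Gamma B^\sT$ tends to $I$ as $\kappa,\delta\to0$.

For $\gamma,\xi\in\reals^k$, define
\begin{equation}\label{eq:uv}
u_t=f_t+\<b\gamma+\xi/\rho,\,w_t\>,\qquad v_t=\eta_t+\<\gamma,w_t\>.
\end{equation}
Let $z_t$ be $(u_t,v_t,w_t)$, followed by $p-k-2$ independent standard Gaussian white noise series. This is an invertible linear image of an autoregression, so it has the form \eqref{eq:var}. The conditional mean of $u_{t+1}$ given the past is $\tau\eta_t+\<\rho b\gamma+\xi,w_t\>$. Hence
\begin{equation}\label{eq:row}
\theta_0=(0,\ \tau,\ \beta+\xi,\ 0),\qquad \beta\equiv(\rho b-\tau)\gamma .
\end{equation}
The vector $\xi$ is zero except in the exactly sparse version of the argument.

\begin{proposition}[Sign symmetry of the Gram matrix]\label{prop:sym}
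Suppose that
\[
\kappa\to0,\qquad k\mu^2\le1,\qquad \frac{k+\sqrt n}{n\mu}\to0,
\]
and that $\xi$ is deterministic with $\|\xi\|_2\to0$. Draw $\gamma\sim\normal(0,\mu^2I_k)$, and then generate the process above. Let $G^-$ be the Gram matrix obtained by replacing $v_t$ with $-v_t$. Then the total variation distance between the laws of $G$ and $G^-$ tends to zero.
\end{proposition}

The feedback $\kappa$ links $v_t$ to $u_{t-1}$, a pair that never appears in the same row of $[X\ y]$. Through the persistence of $w_t$, it correlates the sampling errors of different columns of $G$. The parameters \eqref{eq:par} create true covariances that cancel this correlation to leading order. Appendix \ref{app:lower} proves the proposition and deduces Theorem \ref{thm:lower}.

\section{Using the time order}\label{sec:order}

To attribute the lower bound to the offline restriction, we need a procedure that beats it. The following use of the classical blocking idea \cite{Yu94} is enough. We have not optimized its logarithmic factor.

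Let $\ell=\lceil C_2\log p\rceil$ and split the times into residue classes modulo $\ell$. Solve \eqref{eq:m} separately with the sample covariance of each class. Let $\hm^{(t)}$ be the solution for the class containing $t$, and put
\[
\widetilde\theta_a=\Lth_a+\frac1n\sum_t\<\hm^{(t)},x_t\>\big(y_t-\<x_t,\Lth\>\big).
\]

\begin{proposition}\label{prop:inter}
Suppose $s_0\log^{3/2}p=o(\sqrt n)$. Choose $\mu$ with $\mu\sqrt n/\log p\to\infty$ and $\mu s_0\sqrt{\log p}\to0$. For $C_2$ large enough, over $\cM(s_0,\infty,\infty)$,
\[
\frac{\sqrt n\,(\widetilde\theta_a-\theta_{0,a})}{\sigma\<m_\mu,\Sigma m_\mu\>^{1/2}}\Rightarrow\normal(0,1).
\]
\end{proposition}

The proof is in Appendix \ref{app:order}.

\subsection{Concluding remarks}

When $k_*=o(\sqrt n)$, the asymptotic bias of offline debiasing can be removed by tuning. When $k_*/\sqrt n\to\infty$, the Gram matrix no longer contains the information needed for root-$n$ inference.

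The lower bound is proved for autoregressions of order one, and a factor $\log^3p$ remains between our bounds under exact sparsity. The optimal $\mu$ depends on the parameters of the class. We have not studied how to choose it from the data.

\appendix

\section{Proofs of Section \ref{sec:upper}}\label{app:upper}

\subsection{Technical preliminaries}

We use the following consequences of \cite[Propositions 2.4 and 4.2]{BM15}.

\begin{lemma}\label{lem:conc}
Consider a centered stationary Gaussian process whose spectral density has operator norm bounded by a constant. Its covariance $\Sigma$ and sample covariance $\hSigma$ satisfy, for fixed unit vectors $h,h'$ and $t>0$,
\begin{equation}\label{eq:conc}
\P\{|\<h,(\hSigma-\Sigma)h'\>|>Ct\}\le6\exp(-cn\min\{t,t^2\}).
\end{equation}
Under the first condition of Definition \ref{def:class} and $\log p=o(n)$, with probability at least $1-1/p$,
\begin{equation}\label{eq:RE}
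\<h,\hSigma h\>\ge c\|h\|_2^2-C\lambda^2\|h\|_1^2\qquad\text{for all }h\in\reals^p.
\end{equation}
\end{lemma}

Applying \eqref{eq:conc} to the process $(x_t,\eps_t)$ gives $\|X^\sT\eps/n\|_\infty\le C_0\lambda/2$ with probability tending to one. It also gives $\E\{(X^\sT\eps/n)_j^2\}\le C/n$ for each $j$.

We recall the standard LASSO bound. Let $h=\Lth-\theta_0$ and $S=\{j:|\theta_{0,j}|>\lambda\}$. Then $|S|\le s_0$ and $\|\theta_{0,S^c}\|_1\le s_0\lambda$. Optimality of $\Lth$ gives
\[
\<h,\hSigma h\>+C_0\lambda\|h\|_1\le4C_0\lambda\big(\sqrt{s_0}\,\|h\|_2+s_0\lambda\big).
\]
If $\|h\|_2\ge\sqrt{s_0}\lambda$, then $\|h\|_1\le8\sqrt{s_0}\|h\|_2$. Since $s_0\lambda^2\to0$, \eqref{eq:RE} then yields $\|h\|_2\le C\sqrt{s_0}\lambda$. In either case, with probability tending to one,
\begin{equation}\label{eq:lasso}
\|\Lth-\theta_0\|_1\le Cs_0\lambda,\qquad \|X(\Lth-\theta_0)\|_2^2/n\le Cs_0\lambda^2 .
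\end{equation}
The second bound shows that the residual mean square is consistent for $\sigma^2$.

\subsection{Localization of the decorrelating vector}

Put $g=e_a-\Sigma m_\mu$. The optimality conditions for $m_\mu$ are
\begin{equation}\label{eq:kkt}
|g_j|\le\mu,\qquad g_j\,m_{\mu,j}=\mu|m_{\mu,j}|\qquad\text{for all }j.
\end{equation}
Write $V=\<m_\mu,\Sigma m_\mu\>$. By \eqref{eq:kkt} and Cauchy--Schwarz,
\[
V\le\<m_\mu,e_a\>\le\sqrt{V\Omega_{aa}},\qquad \tfrac12\le\<e_a,\Sigma m_\mu\>\le\sqrt{V\Sigma_{aa}}.
\]
Thus $c\le V\le\Omega_{aa}$ and $\|m_\mu\|_2\le C$.

\begin{lemma}\label{lem:loc}
Let $T=\{j:|g_j|\ge\mu/2\}$ and $q=(\hSigma-\Sigma)m_\mu$. Then $|T|\le Cs(\mu)$ and $\E\|q_T\|_2^2\le C|T|/n$. On an event determined by $X$, of probability at least $1-2/p$, the program \eqref{eq:m} has a solution, and $h=\hm-m_\mu$ satisfies
\[
\|h\|_2^2+\<h,\hSigma h\>+\mu\|h_{T^c}\|_1\le C\|q_T\|_2^2 .
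\]
\end{lemma}

\begin{proof}
Let $m^\circ=\Omega e_a$ and $S=\{j:|m^\circ_j|>\mu\}$. We have $\Omega g=m^\circ-m_\mu$. Split $\<g,\Omega g\>$ over $S$ and $S^c$, and drop the nonpositive term $-\<g_{S^c},m_{\mu,S^c}\>$. This gives
\[
\<g,\Omega g\>\le\mu\sqrt{|S|}\,\|\Omega g\|_2+\|g\|_2\|m^\circ_{S^c}\|_2 .
\]
Since $\mu^2|S|+\|m^\circ_{S^c}\|_2^2=\mu^2s(\mu)$, we get $\|g\|_2^2\le C\mu^2s(\mu)$. Hence $|T|\le Cs(\mu)\le C/\mu^2$. The moment bound for $q_T$ follows from \eqref{eq:conc}, because $T$ is deterministic.

For $C_1$ large, $\|q\|_\infty\le\mu/4$ with probability at least $1-1/p$. Work on this event and on \eqref{eq:RE}. The objective of \eqref{eq:m} at $m_\mu+h$, minus its value at $m_\mu$, equals
\[
\tfrac12\<h,\hSigma h\>+\<h,q\>+\sum_j\big(\mu|m_{\mu,j}+h_j|-\mu|m_{\mu,j}|-g_jh_j\big).
\]
By \eqref{eq:kkt} every summand is nonnegative. For $j\notin T$ we have $m_{\mu,j}=0$, and the summand is at least $\mu|h_j|/2$. Whenever the displayed difference is nonpositive, it follows that
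\begin{equation}\label{eq:basic}
\tfrac12\<h,\hSigma h\>+\tfrac\mu4\|h_{T^c}\|_1\le\|q_T\|_2\|h\|_2 .
\end{equation}
As $\|q_T\|_2\le\mu\sqrt{|T|}/4$, this implies $\|h\|_1\le2\sqrt{|T|}\|h\|_2\le C\|h\|_2/\mu$. For $C_1$ large, \eqref{eq:RE} now gives $\<h,\hSigma h\>\ge c\|h\|_2^2/2$. Therefore $\|h\|_2\le C\|q_T\|_2$.

The sublevel set is thus compact and a minimizer exists. Substituting the last bound into \eqref{eq:basic} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The optimality conditions for \eqref{eq:m} give $\|\hSigma\hm-e_a\|_\infty\le\mu$. By \eqref{eq:lasso}, the first term of \eqref{eq:decomp} is $O_P(\mu s_0\lambda)$. For the second, Lemma \ref{lem:loc} gives
\[
\Big|\frac1n\<h,X^\sT\eps\>\Big|\le\|h\|_2\Big\|\frac{(X^\sT\eps)_T}{n}\Big\|_2+\|h_{T^c}\|_1\Big\|\frac{X^\sT\eps}n\Big\|_\infty
=O_P\Big(\frac{|T|}n+\frac\lambda\mu\cdot\frac{|T|}n\Big).
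\]
This proves the expansion.

Next, $\<h,\hSigma h\>=O_P(1/(n\mu^2))=o_P(1)$, and $\<m_\mu,\hSigma m_\mu\>=V+o_P(1)$ by \eqref{eq:conc}. Hence $V_n=\sigma^2V+o_P(1)$.

The variables $\<m_\mu,x_t\>\eps_t$ are martingale differences with bounded fourth moments. Their conditional variances sum to $n\sigma^2(V+o_P(1))$. The martingale central limit theorem \cite[Corollary 3.1]{HH80} gives the last claim. \qed

\subsection{Proof of Corollary \ref{cor:upper}}

Let $\mu_*=k_*/(ns_0\lambda)$. Then $\mu_*\le(ns_0\lambda)^{-1/3}\to0$. According to which entry attains the minimum in \eqref{eq:rate}, $k_*$ equals $s_\Omega$, $L/\mu_*$ or $1/\mu_*^2$. By \eqref{eq:smu}, $s(\mu)\le s(\mu_*)\le K^2k_*$. Also,
\[
\mu s_0\lambda\le k_*/n+C_1s_0\lambda^2=k_*/n+o(n^{-1/2}).
\]
The first two claims follow from Theorem \ref{thm:upper}.

For $\mu=C_1\lambda$, use $s(\mu)\le s_\Omega$. For $\mu=C_1L\lambda$, use $s(\mu)\le1/(C_1\lambda)=o(\sqrt n)$ and $\mu s_0\lambda=C_1s_0L(\log p)/n$. \qed

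\section{Proofs of Section \ref{sec:lower}}\label{app:lower}

\subsection{A conditional limit theorem in total variation}

Limit theorems in total variation for Gaussian polynomials are well known, see \cite{NP13}. We need a conditional version.

\begin{lemma}\label{lem:tv}
Let $g$ be a standard Gaussian vector, and let $\Lambda$ be an affine function of $g$ of rank $r=o(n)$. For $i$ in a fixed finite set, let $Q_i=\<g,A_ig\>+\<l_i,g\>+c_i$, with $A_i$ symmetric. Suppose that
\[
\|A_i\|_\op\le C,\qquad \|l_i\|_2^2=o(n),\qquad 2\,\tr(A_iA_j)/n\to U_{ij},\qquad U\succ0 .
\]
Then the law of $(\Lambda,Q)$ is within $o(1)$ in total variation of ${\rm law}(\Lambda)\otimes\normal(\E Q,nU)$.
\end{lemma}

\begin{proof}
After a rotation, $g=(g',g'')$, where $g'\in\reals^r$ determines $\Lambda$. Let $A_i''$ be the block of $A_i$ corresponding to $g''$. Then
\[
\frac{Q_i-\E Q_i}{\sqrt n}=\frac{\<g'',A_i''g''\>-\tr A_i''}{\sqrt n}+\<l_i',g''\>+c_i',
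\]
where $l_i'$ and $c_i'$ depend only on $g'$. They satisfy $\E\{\|l'_i\|_2^2+c_i'^2\}\le C(r+\|l_i\|_2^2)/n\to0$. It suffices to prove convergence in total variation to $\normal(0,U)$ for deterministic $l'_i,c'_i\to0$.

For a real vector $t$, let $\alpha_j$ be the eigenvalues of $\sum_it_iA_i''/\sqrt n$. Removing $r$ rows and columns changes $\tr(A_iA_j)$ by $O(r)$. Hence, uniformly in $t$,
\[
\max_j\alpha_j^2\le C\|t\|_2^2/n,\qquad 2\sum_j\alpha_j^2=(1+o(1))\<t,Ut\>.
\]
The characteristic function therefore converges pointwise to $\exp(-\<t,Ut\>/2)$. By the Gaussian integral formula and concavity of $\log(1+x)$, its modulus is at most
\[
\prod_j(1+4\alpha_j^2)^{-1/4}\le(1+4C\|t\|_2^2/n)^{-cn}.
\]
The right side decreases in $n$ and is integrable for large $n$. By Fourier inversion and dominated convergence, the densities converge. Scheff\'e's lemma finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sym}}

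The hypotheses imply $n\mu^2\to\infty$ and $k^{3/2}/n\le k/(n\mu)\to0$.

For $i\in\{0,1\}$, write $u^{(i)}=(u_i,\dots,u_{n-1+i})$. Define $f^{(i)}\in\reals^n$ and $W^{(i)}\in\reals^{n\times k}$ in the same way. Put $W=W^{(0)}$, $v=(v_0,\dots,v_{n-1})$ and $\eta=(\eta_0,\dots,\eta_{n-1})$.

By rotation invariance of the white noise columns, $G$ can be simulated from the Gram matrix of $[u^{(0)}\ v\ W\ u^{(1)}]$. The same kernel works for $G^-$. We may therefore ignore those columns.

\paragraph{Step 1: reduction to linear and quadratic statistics.}
Let $D$ be the $n\times n$ shift matrix, with $D_{t+1,t}=1$. Let $S$ be one of $W^\sT W$, $W^{(1)\sT}W$, $W^\sT DW$, $W^\sT D^2W$, and let $j=0,1,1,2$ respectively. Then
\begin{equation}\label{eq:S}
\|S-n\rho^jI\|_F=O_P(k\sqrt n),\qquad \|S/n-\rho^jI\|_\op=o_P(1).
\end{equation}
Both bounds follow from \eqref{eq:conc} for the process $(w_t,w_{t+1},w_{t+2})$. The first uses entrywise second moments. The second uses a $1/4$-net of the sphere and $k=o(n)$.

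From now on we condition on $w_0,\dots,w_n$. The vectors $v$ and $\bar u=(u_0,\dots,u_n)$ are then jointly Gaussian, and $v$ is centered. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $W$. The Gram matrix is a function of
\begin{align*}
\Lambda_1&=W^\sT v,\\
\Lambda_2&=\big(W^\sT u^{(0)}/\sqrt n,\ W^\sT u^{(1)}/\sqrt n,\ u_0,\ u_n\big),\\
Q&=\big(\<v,\Pi u^{(0)}\>,\ \<v,\Pi u^{(1)}\>,\ \|\Pi v\|_2^2,\ \|u^{(0)}\|_2^2,\ \<u^{(0)},u^{(1)}\>\big).
\end{align*}
Here we use $\|u^{(1)}\|_2^2=\|u^{(0)}\|_2^2-u_0^2+u_n^2$. Replacing $v$ by $-v$ changes the signs of $\Lambda_1,Q_1,Q_2$ and nothing else.

Since $B^2=\tau\kappa I$, the autocovariances $B^j\Gamma$ of $(f_t,\eta_t)$ are explicit. Apart from the unit variances and $\Cov(\eta_{t+1},f_t)=\kappa$, their entries have absolute sum $O(\delta)$. Also $\Cov(\eta_t,f_{t+i})=\rho^i\delta$ for $i=0,1$. Consequently,
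\begin{equation}\label{eq:cov}
\Cov(v,u^{(i)})=\mu^2b\,WW^{(i)\sT}+\kappa D^{i+1}+E_i,\qquad \|E_i\|_\op\le C\delta,\quad \tr E_i=n\rho^i\delta .
\end{equation}

\paragraph{Step 2: $\Lambda_1$ and $\Lambda_2$ are almost independent.}
By \eqref{eq:par} and \eqref{eq:cov},
\[
\Cov(W^\sT v,W^\sT u^{(i)})=-\frac{\kappa\rho}n\,(W^\sT W)(W^{(i)\sT}W)+\kappa W^\sT D^{i+1}W+W^\sT E_iW .
\]
By \eqref{eq:S}, the first two terms equal $-\kappa n\rho^{i+1}I$ and $+\kappa n\rho^{i+1}I$, up to errors $O_P(k\sqrt n)$ in Frobenius norm. Their leading parts cancel. The third term has Frobenius norm $O_P(n\delta\sqrt k)=O_P(k\sqrt n)$.

For $t\in\{0,n\}$, the vector $\Cov(\Lambda_1,u_t)=\mu^2b\,W^\sT Ww_t+W^\sT\Cov(\eta,f_t)$ has norm $O_P(\sqrt n)$. Altogether,
\[
\|\Cov(\Lambda_1,\Lambda_2)\|_F=O_P(k+\sqrt n).
\]

With probability tending to one, $\Cov(\Lambda_1)\succeq\mu^2(W^\sT W)^2\succeq(n\mu/2)^2I$. The Gram matrix of the linear forms in $\bar u$ that define $\Lambda_2$ is within $o_P(1)$, in operator norm, of
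\[
\begin{pmatrix}I&\rho I\\ \rho I&I\end{pmatrix}\oplus I_2 .
\]
Since $\Cov(\bar u)\succeq(1-o(1))I$, we get $\Cov(\Lambda_2)\succeq I/4$ with probability tending to one.

The canonical correlations $\varrho_j$ between $\Lambda_1$ and $\Lambda_2$ thus satisfy
\[
\sum_j\varrho_j^2=O_P\Big(\frac{(k+\sqrt n)^2}{(n\mu)^2}\Big)=o_P(1).
\]
The Kullback--Leibler divergence between their joint law and the product of their marginals is $-\frac12\sum_j\log(1-\varrho_j^2)=o_P(1)$.

\paragraph{Step 3: $Q_1$ and $Q_2$ are almost centered.}
Use \eqref{eq:cov}, $\Pi W=0$, and the fact that $I-\Pi$ has rank $k$:
\[
\E Q_{i+1}=n\rho^i\delta-\kappa\,\tr\big((W^\sT W)^{-1}W^\sT D^{i+1}W\big)+O(k\delta).
\]
The trace differs from $\rho^{i+1}k$ by at most
\[
\|(W^\sT W)^{-1}\|_F\,\|W^\sT D^{i+1}W-\rho^{i+1}W^\sT W\|_F=O_P(k^{3/2}/\sqrt n).
\]
Since $n\rho^i\delta=\kappa\rho^{i+1}k$, the leading terms cancel again. We obtain
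\[
\E Q_{i+1}=O_P\big(k^{3/2}/\sqrt n+k^2/n\big)=o_P(\sqrt n),\qquad i=0,1 .
\]

\paragraph{Step 4: conclusion.}
Let $h=(\Pi v,\bar u)=(\Pi\eta,\bar u)$. Then $Q_i=\<h,H_ih\>$ for deterministic symmetric matrices $H_i$ of bounded norm, and
\[
\big(2\,\tr(H_iH_j)/n\big)_{ij}\to U\equiv{\rm diag}(1,1,2,2,1).
\]
The mean of $h$ has squared norm $O_P(n\|\xi\|_2^2)=o_P(n)$. Its covariance differs from $\Pi\oplus I$, in operator norm, by
\[
O_P(\kappa+\delta+n\mu^2b^2)=O_P\big(\kappa+1/(n\mu^2)\big)=o_P(1).
\]
Moreover, $\Pi\oplus I$ differs from the identity by a projection of rank $k=o(n)$.

Write $(v,\bar u)$ as an affine function of a standard Gaussian vector. The preceding estimates verify the hypotheses of Lemma \ref{lem:tv} with $\Lambda=(\Lambda_1,\Lambda_2)$ and $r\le3k+2$. Together with Step 2, this shows that the conditional law of $(\Lambda_1,\Lambda_2,Q)$ is within $o_P(1)$ in total variation of
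\[
{\rm law}(\Lambda_1)\otimes{\rm law}(\Lambda_2)\otimes\normal(\E Q,nU).
\]
By Step 3, setting $\E Q_1=\E Q_2=0$ costs a further $o_P(1)$. The resulting law is exactly invariant under the change of sign. Averaging over $w$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $R=s_0\lambda$ for the class $\cM$, and $R=s_0/(\sqrt n\log^4n)$ for the class $\cM_0$. In both cases $R\to0$. Write $\bar k=\bar k(R)$. In the second case
\[
\bar k\ge k_*\big(R/(s_0\lambda)\big)^{2/3}\ge k_*/\log^3p .
\]
It is therefore enough to prove the bound with the rate $n^{-1/2}+\bar k/n$. Passing to subsequences, we may treat $\bar k<\sqrt n$ and $\bar k\ge\sqrt n$ separately.

If $\bar k<\sqrt n$, take $\Sigma_\zeta=I$ and $A=\pm2\epsilon_nn^{-1/2}e_1e_2^\sT$. Both models belong to $\cM_0$. Their Kullback--Leibler divergence is $8\epsilon_n^2\to0$, and the claim follows.

Suppose now that $\bar k\ge\sqrt n$. Then $s_0\lambda\ge R\ge n^{-1/4}$. This gives $s_0\ge\sqrt n/(s_0\log p)\to\infty$. Use the construction of Section \ref{sec:hard} with
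\[
k=\lfloor\bar k/2\rfloor,\qquad \mu=\frac{\bar k}{nR},\qquad \kappa=18\epsilon_n .
\]
By the definition of $\bar k$, for large $n$,
\begin{equation}\label{eq:feas}
k\mu^2\le\frac12,\qquad k\mu\le\frac L2,\qquad k+2\le\min\{s_\Omega,p\},\qquad \frac{k+\sqrt n}{n\mu}\le2R .
\end{equation}
Moreover, $\tau=\kappa k/(4n)\ge\epsilon_n(n^{-1/2}+\bar k/n)$.

With probability tending to one,
\[
\|\gamma\|_2\le3/4,\qquad \|\gamma\|_1\le k\mu,\qquad \|\gamma\|_\infty\le2\mu\sqrt{\log n}=o(1).
\]
Since $|\rho b-\tau|\le\kappa/(2n\mu^2)$, on this event
\begin{equation}\label{eq:beta}
\|\beta\|_1\le\kappa R,\qquad \|\beta\|_\infty\le\kappa R\sqrt{\log n}\,/\,\bar k,\qquad \|b\gamma\|_1\le\kappa R .
\end{equation}

\paragraph{Spectral and precision constraints.}
Assume $\|\xi\|_1\to0$. Let $F$ be the linear map sending $(f_t,\eta_t,w_t)$ and the white noise coordinates to $z_t$. Then $F=I+N$ with $N^2=0$ and $\|N\|_\op\le1$. Thus $F$ and $F^{-1}=I-N$ have norm at most two.

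Before applying $F$, the transition matrix has norm at most $1/2$, and the innovation covariance has eigenvalues in $[3/4,1+o(1)]$. The first condition of Definition \ref{def:class} therefore holds with $K=8$.

The matrix $\Omega=F^{-\sT}(\Gamma^{-1}\oplus I)F^{-1}$ has at most $k+2$ nonzero entries per row. The largest absolute row sum of $F^{-1}$ is at most $1+L/2$, and its largest absolute column sum is $1+o(1)$. Hence $\|\Omega\|_1\le(1+L/2)(1+o(1))\le L$. So the third condition holds too.

\paragraph{Approximate sparsity.}
Take $\xi=0$. By \eqref{eq:row} and \eqref{eq:beta},
\[
\sum_j\min\{1,|\theta_{0,j}|/\lambda\}\le1+\kappa s_0\le s_0 .
\]
We have constructed a prior that gives mass $1-o(1)$ to $\cM$ and has $\theta_{0,2}=\tau$. Changing the sign of the second series preserves $\cM$, and produces a prior with $\theta_{0,2}=-\tau$.

By \eqref{eq:feas} and Proposition \ref{prop:sym}, the two laws of $G$ are at total variation distance $o(1)$. No number is at distance less than $\tau$ from both $\tau$ and $-\tau$. The two error probabilities of an offline estimator therefore sum to at least $1-o(1)$, as required.

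\paragraph{Exact sparsity.}
We choose $\xi$ to cancel most entries of $\beta$, and hide this choice by moment matching, as in \cite{CL11}. Let
\[
J=\lceil\log_2n\rceil,\qquad \alpha=\frac1{8\sqrt n},\qquad \phi=\frac{s_0}{2k}.
\]
Note that $\phi\to0$. Let $t_0,\dots,t_J\in[-\alpha,\alpha]$ be the zeros of $T_{J+1}(\cdot/\alpha)$, where $T_j$ is the Chebyshev polynomial. The associated Lagrange polynomials are
\[
P_i(t)=\frac1{J+1}\Big(1+2\sum_{j=1}^JT_j(t_i/\alpha)\,T_j(t/\alpha)\Big).
\]
Since $|T_j'|\le j^2$ on $[-1,1]$, we have $|P_i'|\le2J^2/\alpha$ on $[-\alpha,\alpha]$. Writing $[t]$ for the point mass at $t$, define
\[
\nu_t=(1-\phi)[-t]+\sum_{i=0}^J\Big(\frac{\phi}{J+1}+(1-\phi)\big(P_i(0)-P_i(-t)\big)\Big)[t_i].
\]
By Lagrange interpolation, $\nu_t$ and $\nu_0$ have the same moments of orders $0,\dots,J$. If $|t|\le\phi\alpha/(2J^2(J+1))$, then $\nu_t$ is a probability measure on $[-\alpha,\alpha]$.

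This threshold is at least $cs_0/(\bar k\sqrt n\log^3n)$. By \eqref{eq:beta} and the choice of $R$, it exceeds $\|\beta\|_\infty$ for large $n$. On the event \eqref{eq:beta}, draw $\xi_j\sim\nu_{\beta_j}$ independently given $\gamma$. Off this event, draw $\xi_j\sim\nu_0$.

On the event, each entry of $\beta+\xi$ vanishes with probability at least $1-\phi$. Since $k\phi=s_0/2\to\infty$, with probability tending to one we have $\|\theta_0\|_0\le s_0$ and $\|\xi\|_1\le\|\beta\|_1+s_0\alpha=o(1)$. The prior thus gives mass $1-o(1)$ to $\cM_0$.

Compare it with the auxiliary prior in which $\xi\sim\nu_0^{\otimes k}$ is independent of $\gamma$. Condition on $\gamma$ and on the paths of $w$ and $\eta$. Let $\overline W$ have rows $w_0,\dots,w_n$. Up to a known shift, $\bar u$ equals $\overline W\xi/\rho$ plus Gaussian noise with covariance at least $I/2$.

With probability tending to one, $\|\overline W\|_\op^2\le2n$. In that case $\bar u$ can be simulated from
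\[
Y=4\sqrt n\,\xi+g,\qquad g\sim\normal(0,I_k),
\]
by forming $\overline WY/(2\sqrt n)$ and adding independent Gaussian noise.

Under both priors the variables $4\sqrt n\xi_j$ are conditionally independent and lie in $[-1/2,1/2]$, with the same first $J$ moments. Expand the density of $Y_j$ relative to $\normal(0,1)$ in Hermite polynomials. Cauchy--Schwarz bounds the total variation distance between the two laws of $Y_j$ by
\[
\frac12\Big(\sum_{i>J}\frac{(2\cdot2^{-i})^2}{i!}\Big)^{1/2}\le2^{-J}\le\frac1n .
\]
The two laws of the data are therefore at distance at most $k/n+o(1)=o(1)$.

Under the auxiliary prior, $\|\xi\|_2^2\le k\alpha^2\to0$ always holds. Proposition \ref{prop:sym} applies to every such sequence $\xi$, hence uniformly, and so to their mixture. By the triangle inequality, the laws of $G$ and $G^-$ are at distance $o(1)$ under the exactly sparse prior as well. We conclude as before. \qed

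\section{Proofs of Section \ref{sec:order}}\label{app:order}

\begin{proof}[Proof of Proposition \ref{prop:inter}]
The resolvent of $A$ has norm at most $K$ on the unit circle. It thus has norm at most $2K$ on the annulus $1-1/(2K)\le|z|\le1$. Cauchy's formula gives $\|A^j\|_\op\le2K(1-1/(2K))^j$.

Given the past up to time $t+1$, the vector $z_{t+\ell}$ is Gaussian with mean $A^{\ell-1}z_{t+1}$ and covariance $\Sigma-A^{\ell-1}\Sigma(A^{\ell-1})^\sT$. Its expected Kullback--Leibler divergence from $\normal(0,\Sigma)$ is at most $Cp\|A^{\ell-1}\|_\op^2$.

Take $C_2$ large, and use the chain rule and Pinsker's inequality. The pairs $(x_t,\eps_t)$ in any one residue class can then be coupled with i.i.d.\ draws from $\normal(0,\Sigma)\otimes\normal(0,\sigma^2)$, with failure probability at most $1/p$.

Each class has size of order $n/\ell$, and $\mu\ge C\sqrt{\ell(\log p)/n}$ for large $n$. So Lemma \ref{lem:loc} applies to each coupled sample. All the couplings, and all the events of that lemma, hold with probability at least $1-3\ell/p\to1$.

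In a coupled sample, put $h=\hm-m_\mu$. The sum $\sum_t\<h,x_t\>\eps_t$ is centered Gaussian given the covariates. On the event of Lemma \ref{lem:loc}, its conditional variance is at most $C(n/\ell)\|q_T\|_2^2$. The expectation of this bound is at most $C|T|\le C/\mu^2$. Summing the expected absolute values over the $\ell$ classes gives
\[
\sum_t\<\hm^{(t)}-m_\mu,x_t\>\eps_t=O_P(\ell/\mu)=o_P(\sqrt n).
\]
Averaging the optimality conditions over the classes gives
\[
\Big\|e_a-\frac1n\sum_tx_t\<x_t,\hm^{(t)}\>\Big\|_\infty\le\mu .
\]
By \eqref{eq:lasso}, the corresponding error is $O_P(\mu s_0\lambda)=o_P(n^{-1/2})$. Hence
\[
\widetilde\theta_a-\theta_{0,a}=\frac1n\<m_\mu,X^\sT\eps\>+o_P(n^{-1/2}),
\]
and Theorem \ref{thm:upper} gives the limit.
\end{proof}

\end{document}
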